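\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\sd}{\mathrm{sd}}
\DeclareMathOperator*{\ave}{ave}
\allowdisplaybreaks

\begin{document}

\title{Structural break analysis for the spectrum of \\ covariance operators with drifting eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when a break in the eigenvalues of the covariance operator of a functional time series can be told apart from changes in its eigenfunctions. The eigenfunctions may drift with H\"older exponent $\alpha$ and jump finitely often, under the null hypothesis as well as the alternative. For $n$ independent curves with four moments and $\alpha\ne1/4$, the minimax rate for estimating the entire spectrum, and for detecting a break in it, is shown to be $\max\{n^{-1/2},n^{-2\alpha}\}$. No spacing of the eigenvalues is assumed, and the estimator does not require knowledge of $\alpha$. For $\alpha>1/4$, the rate $n^{-1/2}$ persists under geometrically decaying serial dependence. In this range, averaging characteristic polynomials estimates simple eigenvalues as accurately, to first order, as if all eigenfunctions were known. The result is a pivotal break test with the local power of its oracle version. No estimator has this oracle property if $\alpha\le1/4$.
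\end{abstract}

\section{Introduction}\label{sec:intro}

Functional principal component analysis splits the variability of a sample of curves into two parts. The eigenvalues of the covariance operator say how large the fluctuations are, and the eigenfunctions say what they look like. When curves are recorded sequentially, either part may change, and it matters which one did. Annual temperature profiles, for example, may become less variable, or their variability may merely move to another season.

Aue et al.\ (2018) introduced tests for the constancy of eigenvalues with such a diagnosis in mind. Their null hypothesis refers to eigenvalues only. Their limit theory, however, assumes strict stationarity, which also freezes the eigenfunctions. This restriction is essential for their statistics. Suppose that the nonzero eigenvalues are $2$ and $1$ throughout, and that the two eigenfunctions turn by an angle $\theta\in(0,\pi/2)$ at mid-sample. The time-averaged covariance operator then has largest eigenvalue $(3+\cos\theta)/2$. At mid-sample, the cumulative sum process of the largest sample eigenvalue converges to $(1-\cos\theta)/4$, instead of being of order $n^{-1/2}$. A rotation is thus mistaken for a break in the spectrum. Localizing does not readily help, since sample eigenvalues from short windows are biased, most severely at ties, where eigenvalues are not differentiable.

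In this paper, it is determined how much movement of the eigenfunctions can be tolerated. If they drift with H\"older exponent $\alpha>1/4$, the whole spectrum can be estimated, and breaks in it detected, at the rate $n^{-1/2}$. This holds in infinite dimensions and without any condition on gaps or multiplicities. For $\alpha<1/4$, the optimal rate is $n^{-2\alpha}$, and there are breaks of this size which exactly imitate an independent, identically distributed (iid) sample. For simple eigenvalues and $\alpha>1/4$, the invariance principle of Aue et al.\ (2018) is recovered by new estimators, with the same limiting covariance.

The main tool is an estimator of the unitary group $e^{\ii tc}$ generated by the covariance operator $c$. Rotating the eigenfunctions slightly changes $e^{\ii tc}$ slightly, uniformly in $t$, while changing an eigenvalue by $1/t$ changes it by a constant. Frequencies of order $\sqrt n$ are reached by repeatedly squaring estimates from neighboring segments. Each squaring doubles the existing bias, adds a bias quadratic in the local drift, and uses about four times as many curves. The accumulated bias behaves like $\sum_\ell2^{-\ell}(4^\ell/n)^{2\alpha}$, which explains the threshold $1/4$.

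Several contributions are related to this work. Dette and Kutta (2021) test for relevant changes in separated eigenvalues, and in eigenfunctions, between two stationary segments. Fan et al.\ (2024) give two-sample tests of both kinds for factor models, and D\"ornemann and Paul (2024) treat spectral breaks in spiked models under a stationary null hypothesis. Closest in aim is Mies (2023), whose break tests for smooth functions of finitely many moments allow for nonstationary nuisance parameters. That approach linearizes about a local pilot estimator. Over H\"older classes the squared pilot error is of order $n^{-2\alpha/(2\alpha+1)}$, which is negligible only for $\alpha>1/2$, and smoothness of an eigenvalue requires a gap. Time integrals of local eigenvalues are studied by A\"it-Sahalia and Xiu (2019) for semimartingale volatility, and by van Delft and Dette (2022) for locally stationary functional data. Neither the gap-free rate nor the oracle property down to $\alpha>1/4$ appears to have been established before.

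A number of ideas are borrowed. A threshold at $1/4$ is familiar from quadratic functionals (Bickel and Ritov, 1988). The rate $n^{-2\alpha}$, and the device of hiding a rough nuisance function in the noise, occur in variance estimation with an unknown mean (Wang et al., 2008). Products over distinct observations were used for spectrum estimation by Kong and Valiant (2017), and frequency doubling is the basis of phase estimation (Kitaev, 1995). The proofs also use a commutator argument of Bhatia et al.\ (1991), metric medians as in Hsu and Sabato (2016), the selection principle of Lepski (1991), and the simplex volume statistics of Pronzato et al.\ (2017).

Section \ref{main} sets up the model and states the estimation results. Section \ref{change} develops the tests and the lower bounds, and Section \ref{conc} concludes. Proofs are in Appendices \ref{A}--\ref{C}. Curves are elements of $L^2([0,1])$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. For $q=1,2,\infty$, $\|\cdot\|_q$ is the trace, Hilbert--Schmidt and operator norm of an operator, and the $\ell^q$-norm of a sequence. The nonincreasing eigenvalue sequence of $c$ is $\lambda(c)$. The symbol $\ave$ stands for an arithmetic mean, and $\ii$ for the imaginary unit.

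\section{Framework}\label{main}

Consider observations
\begin{equation}\label{model}
X_i=\mu+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
with unknown mean $\mu$ and centered errors whose laws may depend on $i$ and $n$. It is assumed that $\E\|\varepsilon_i\|^4\le1$, which fixes the scale. Let $c_i=\E[\varepsilon_i\otimes\varepsilon_i]$, so that $\|c_i\|_1\le1$. The hypotheses of interest are
\[
H_0\colon\lambda(c_1)=\cdots=\lambda(c_n),\qquad
H_A\colon\lambda(c_1)=\cdots=\lambda(c_{k^*})\ne\lambda(c_{k^*+1})=\cdots=\lambda(c_n).
\]
Here $k^*=\lfloor\tau n\rfloor$, where $\tau\in(\delta,1-\delta)$ is unknown and $\delta\in(0,1/2)$ is given. Fix $q\in\{2,\infty\}$.

\begin{assumption}\label{drift}
There are orthogonal operators $U_1,\ldots,U_n$ such that

(a) $c_i=U_icU_i^*$ for some covariance operator $c$, whose spectrum is denoted by $\Lambda=\lambda(c)$;

(b) for some $\alpha\in(0,1]$, $L>0$ and integer $s\ge0$, the set $\{1,\ldots,n\}$ splits into at most $s+1$ intervals, within each of which $\|U_i-U_k\|_q\le L(|i-k|/n)^\alpha$.
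\end{assumption}

Part (a) expresses $H_0$. Part (b) lets the eigenfunctions $\varphi^{(i)}_j=U_i\varphi_j$ drift, and lets them jump arbitrarily $s$ times. For $q=2$, note that $\|U_i-U_k\|_2^2=\sum_j\|\varphi_j^{(i)}-\varphi_j^{(k)}\|^2$. Serial dependence is handled as follows.

\begin{assumption}\label{dep}
There is $K>0$ such that, for every $m\ge1$, there are variables $\varepsilon_{i,m}$, distributed as $\varepsilon_i$, with $(\E\|\varepsilon_i-\varepsilon_{i,m}\|^4)^{1/4}\le Ke^{-m/K}$, and with $(\varepsilon_{i,m}\colon i\le k)$ independent of $(\varepsilon_{i,m}\colon i\ge k+m)$ for all $k$.
\end{assumption}

This is a nonstationary version of the $L^4$-$m$-approximability of H\"ormann and Kokoszka (2010), with the geometric rate that holds for functional ARMA processes. The main result is stated next.

\begin{theorem}\label{thm-main}
Let model \eqref{model} and Assumption \ref{drift} hold, and let $n\ge2$.

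(a) There is an estimator $\hat\Lambda$, not depending on $\alpha$, $L$ or $s$, such that for independent errors
\[
\big(\E\|\hat\Lambda-\Lambda\|_q^2\big)^{1/2}\le C\sqrt{\frac{s+1}n}+C\begin{cases}L^{1/(2\alpha)}n^{-1/2},&\alpha>1/4,\\ L^2n^{-1/2}\log^2n,&\alpha=1/4,\\ L^2n^{-2\alpha},&\alpha<1/4,\end{cases}
\]
where $C$ depends only on $\alpha$.

(b) If Assumption \ref{dep} holds and $\alpha>1/4$, then a version of $\hat\Lambda$, depending on $K$, satisfies $\|\hat\Lambda-\Lambda\|_q=O_P(n^{-1/2})$, uniformly over all laws with given $\alpha,L,s,K$.
\end{theorem}

The estimator is constructed in Appendix \ref{A}. The bounds concern all eigenvalues at once, and $\Lambda$ is unrestricted. For $\alpha>1/4$, the rate is that of the sample eigenvalues of an iid sample.

Distributional results can be obtained from a simpler estimator if the leading eigenvalues are distinct. The next assumption is implied by Assumption \ref{drift} (with $2L$ for $L$) when $\Lambda$ is fixed and has $d$ simple leading eigenvalues. It also admits local alternatives.

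\begin{assumption}\label{simple}
There is a fixed, summable, nonincreasing sequence $\Lambda=(\lambda_j)$ with $\lambda_1>\cdots>\lambda_d>\lambda_{d+1}\ge0$ and $\|\lambda(c_i)-\Lambda\|_1\le Ln^{-1/2}$ for all $i$. Within each of at most $s+1$ intervals partitioning $\{1,\ldots,n\}$, $\|c_i-c_k\|_1\le L(|i-k|/n)^\alpha$.
\end{assumption}

Choose integers $m$ and $r$ with
\begin{equation}\label{tuning}
m/\log n\to\infty,\qquad r/m\to\infty,\qquad b=mr=n^{o(1)}.
\end{equation}
Cut the sample into $M=\lfloor n/b\rfloor$ consecutive \emph{blocks} of length $b$. Split each block into $m$ interlaced \emph{groups} $G=\{i,i+m,\ldots,i+(r-1)m\}$. Let $\bar X_G$ be the group mean, $W_G=\sum_{i\in G}(X_i-\bar X_G)\otimes(X_i-\bar X_G)$, and $e_k(W_G)$ the $k$th elementary symmetric function of the eigenvalues of $W_G$. Define
\[
\hat D_G(z)=\sum_{k=0}^{r-1}\frac{(-z)^ke_k(W_G)}{(r-1)(r-2)\cdots(r-k)},\qquad \hat D_I(z)=\ave_{G\subset I}\hat D_G(z),
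\]
where $I$ is a union of consecutive blocks. The polynomial $\hat D_I$ estimates the Fredholm determinant $D(z)=\prod_j(1-z\lambda_j)$, which does not involve the eigenfunctions. Order the zeros of $\hat D_I$ by increasing modulus, let $\hat\lambda_j(I)$ be the reciprocal of the $j$th, and put $\hat\Lambda_d(I)=(\hat\lambda_1(I),\ldots,\hat\lambda_d(I))^\top$. With probability tending to one, these are well defined and real for all $I$ considered below.

\begin{theorem}\label{thm-oracle}
If model \eqref{model}, Assumptions \ref{dep} and \ref{simple}, and \eqref{tuning} hold with $\alpha>1/4$, then
\begin{equation}\label{oracle}
\hat\lambda_j(I)=\ave_{i\in I}\langle\varepsilon_i,\varphi_j^{(i)}\rangle^2+o_P(n^{-1/2}),\qquad j=1,\ldots,d,
\end{equation}
uniformly over $I$ with $|I|\ge\delta n/2$, where $\varphi_j^{(i)}$ is the $j$th eigenfunction of $c_i$.
\end{theorem}

The average in \eqref{oracle} is what one would compute if the mean and all eigenfunctions were known at every time point. Since $\hat\lambda_j(I)$ is scale equivariant, any finite bound on the fourth moments suffices here.

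\section{Structural breaks in the spectrum}\label{change}

\subsection{Testing for structural breaks in the whole spectrum}

Fix $\alpha,L,s,\tau$. Let $\mathcal P_0$ be the set of laws of independent samples satisfying \eqref{model} and Assumption \ref{drift}. Define $\mathcal P_A(\rho)$ in the same way, except that $c$ is replaced by $c^{(1)}$ for $i\le k^*$ and by $c^{(2)}$ for $i>k^*$, where $\|\lambda(c^{(1)})-\lambda(c^{(2)})\|_q\ge\rho$. The risk of a test $\psi$ is
\[
R_n(\psi,\rho)=\sup_{\mathcal P_0}\E\psi+\sup_{\mathcal P_A(\rho)}\E(1-\psi).
\]
Let $\rho_n=\max\{n^{-1/2},n^{-2\alpha}\}$ for $\alpha\ne1/4$, and $\rho_n=n^{-1/2}\log^2n$ for $\alpha=1/4$. Compute $\hat\Lambda^-$ and $\hat\Lambda^+$ as in Theorem \ref{thm-main} from the first and the last $\lfloor\delta n\rfloor$ curves. Neither segment contains the break. Theorem \ref{thm-main} and the triangle inequality therefore give the following.

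\begin{theorem}\label{thm-test}
For every $\gamma>0$ there is $C=C(\gamma,\alpha,L,s,\delta)$ such that the test $\psi$ rejecting when $\|\hat\Lambda^--\hat\Lambda^+\|_q>C\rho_n$ has $R_n(\psi,2C\rho_n)\le\gamma$ for all large $n$. If $\alpha>1/4$, the same is true with Assumption \ref{dep} in place of independence, and with $C$ also depending on $K$.
\end{theorem}

\subsection{Testing for structural breaks in the leading eigenvalues}

A test with prescribed asymptotic size is obtained under the following assumption.

\begin{assumption}\label{stat}
The errors are $\varepsilon_i=U_iZ_i$, where $(U_i)$ satisfies Assumption \ref{drift}(b) with $\alpha>1/4$, and

(a) $Z_i=g(\epsilon_i,\epsilon_{i-1},\ldots)$ is centered with four moments, for a fixed measurable $g$ and iid innovations $(\epsilon_i)$. Replacing $\epsilon_{i-m},\epsilon_{i-m-1},\ldots$ by independent copies changes $Z_i$ by at most $Ke^{-m/K}$ in $L^4$;

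(b) the eigenelements $(\lambda_j,\varphi_j)$ of the covariance operator of $Z_0$ satisfy $\lambda_1>\cdots>\lambda_{d+1}$, and the long-run covariance matrix $\Sigma$ of $\Theta_i=(\langle Z_i,\varphi_j\rangle^2-\lambda_j\colon j\le d)^\top$ is invertible.
\end{assumption}

Let $I_0$ consist of the first $\lfloor\delta M\rfloor$ blocks, and let $\hat z_j=1/\hat\lambda_j(I_0)$. Estimate $\Sigma$ by
\[
\hat\Sigma=b\ave_{B\subset I_0}\hat\Theta_B\hat\Theta_B^\top,\qquad
\hat\Theta_B=\bigg(\frac{\hat D_B(\hat z_j)}{\hat z_j^2\hat D_{I_0}'(\hat z_j)}\colon j\le d\bigg)^\top,
\]
where $B$ runs over blocks. Let $I_k^-$ and $I_k^+$ be the unions of the blocks before and after the $k$th block, and let $x_k=k/M$. Define
\[
J_n=\max_{\delta\le x_k\le1-\delta}\kappa_k^\top\hat\Sigma^{-1}\kappa_k,\qquad
\kappa_k=\sqrt n\,x_k(1-x_k)\big(\hat\Lambda_d(I_k^-)-\hat\Lambda_d(I_k^+)\big).
\]

\begin{theorem}\label{thm-pivot}
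Let Assumption \ref{stat} and \eqref{tuning} hold, and let $\mathbf B$ be a standard $d$-dimensional Brownian bridge.

(a) As $n\to\infty$, $J_n\stackrel{D}{\to}\sup_{\delta\le x\le1-\delta}|\mathbf B(x)|^2$.

(b) Let $Z_i$ be replaced by $(\Id+n^{-1/2}A)Z_i$ for $i>k^*$, where $A$ is bounded and $A\varphi_j=a_j\varphi_j$ on a complete eigenbasis. Then, with $h=(2a_j\lambda_j\colon j\le d)^\top$,
\[
J_n\stackrel{D}{\to}\sup_{\delta\le x\le1-\delta}\big|\mathbf B(x)-\min\{x,\tau\}(1-\max\{x,\tau\})\Sigma^{-1/2}h\big|^2.
\]

(c) Let $(Z_i)$ be replaced for $i>k^*$ by another sequence as in Assumption \ref{stat}, with a different vector of $d$ leading eigenvalues. Then $J_n\stackrel{P}{\to}\infty$.
\end{theorem}

The limits in (a) and (b) do not involve $(U_i)$. They are also the limits of the cumulative sum statistic of the unobservable squared scores, so the drift has no asymptotic effect on size or local power.

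\subsection{Optimality of the procedures}

\begin{theorem}\label{thm-lower}
There is $\kappa=\kappa(L)>0$ such that the following statements hold, already for $s=0$.

(a) Every test satisfies $R_n(\psi,\kappa n^{-2\alpha})\ge1$ and $R_n(\psi,\kappa n^{-1/2})\ge1/2$. Every estimator satisfies $\sup_{\mathcal P_0}\E\|\hat\Lambda-\Lambda\|_q\ge\kappa\max\{n^{-1/2},n^{-2\alpha}\}$.

(b) If $\alpha<1/4$, then $R_n(\psi,\kappa n^{-\alpha-1/4})\ge1/2$, even if both classes are restricted to Gaussian laws.

(c) If $\alpha\le1/4$, no estimator satisfies \eqref{oracle}, with $j=1$ and $I=\{1,\ldots,n\}$, for all independent arrays obeying Assumption \ref{simple}.
\end{theorem}

Hence $\rho_n$ is the minimax rate of estimation and of detection for every $\alpha\ne1/4$. The null laws used in the proof are iid, so the bounds apply to any test that keeps its level on iid samples. By (b), the threshold $1/4$ for root-$n$ detection cannot be lowered by assuming normality.

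\section{Conclusion}\label{conc}

Breaks in the spectrum can be separated from drifting eigenfunctions at the parametric rate if the H\"older exponent exceeds $1/4$, and not if it is smaller. Eigenvalue gaps play no role in the rate.

Some questions are left open. At $\alpha=1/4$, the gap-free upper and lower bounds differ by the factor $\log^2n$. The Gaussian bound in Theorem \ref{thm-lower}(b) is not claimed to be sharp. Dependence is assumed to decay geometrically, and $H_0$ requires the whole spectrum to be constant. Finally, the estimator of Theorem \ref{thm-main} serves to identify the optimal rate and is not designed for computation. The statistic $J_n$ needs only eigenvalues of $r\times r$ matrices and zeros of polynomials, but its finite-sample behavior has not been examined here.

\appendix

\section{Proof of Theorem \ref{thm-main}}\label{A}

Operators act on the complexification of $L^2([0,1])$. For a random operator, put $\sd(A)=(\E\|A-\E A\|_2^2)^{1/2}$. Let $\Sym_k(A_1,\ldots,A_r)$ be the average of $A_{a_1}\cdots A_{a_k}$ over all ordered $k$-tuples of distinct indices. The first lemma shows that symmetrization cancels the drift to first order.

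\begin{lemma}\label{cancel}
Let a finite family $(B_i)$ with convex hull $\mathcal K$ be split into $r$ subfamilies of equal size, with averages $A_1,\ldots,A_r$. Let $\Pi$ be a $k$-linear map, $k\le r$. Suppose that the norm of $\Pi(G_1,\ldots,G_k)$ is at most $\gamma$ whenever two arguments are differences of points of $\mathcal K$ and the others lie in $\mathcal K$. Then the average of $\Pi(A_{a_1},\ldots,A_{a_k})$ over tuples of distinct indices differs from $\ave_i\Pi(B_i,\ldots,B_i)$ by at most $k(k-1)\gamma$.
\end{lemma}

\begin{proof}
Let $\bar B=\ave_iB_i$. For $G_1,\ldots,G_k\in\mathcal K$, Taylor's formula along the segment from $(\bar B,\ldots,\bar B)$ gives
\[
\Pi(G_1,\ldots,G_k)=\Pi(\bar B,\ldots,\bar B)+\sum_l\Pi(\bar B,\ldots,G_l-\bar B,\ldots,\bar B)+R,
\]
where $R$ has norm at most $k(k-1)\gamma/2$. In both averages each $G_l$ has mean $\bar B$, so the linear terms vanish.
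\end{proof}

\begin{lemma}\label{var}
If $A_1,\ldots,A_r$ are independent with $\|\E A_a\|_\infty\le\kappa$ and $\sd(A_a)\le v$, then
\[
\sd(\Sym_2)^2\le4\kappa^2v^2/r+v^4,\qquad \sd(\Sym_k)\le kv(\kappa+v)^{k-1}.
\]
\end{lemma}

\begin{proof}
Put $V_a=A_a-\E A_a$ and $M_a=\ave_{a'\ne a}\E A_{a'}$. Then
\[
\Sym_2-\E\,\Sym_2=\frac1r\sum_a(V_aM_a+M_aV_a)+\Sym_2(V_1,\ldots,V_r).
\]
The $r+1$ terms on the right are orthogonal, and $\E\|V_aV_{a'}\|_2^2\le v^4$ for $a\ne a'$. This gives the first bound. The second holds for each single product, by replacing one factor at a time by its mean.
\end{proof}

The recursion is now set up in general form. Let $I_1,\ldots,I_N$ be disjoint sets of time indices of equal size. Let $S_1,\ldots,S_N$ be independent random Hilbert--Schmidt operators with
\begin{equation}\label{input}
\E S_a=\ave_{i\in I_a}c_i,\qquad \sd(S_a)\le\sigma,\qquad 0<\sigma\le2.
\end{equation}
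Let $1=N_0<\cdots<N_J=N$, where $J\ge1$ and $r_\ell=N_\ell/N_{\ell-1}\in\{2,4,8\}$. Partition $\{1,\ldots,N\}$ into consecutive \emph{cells} of size $N_\ell$, said to have level $\ell$. A time index belongs to the cell $B$ if it lies in $I_a$ for some $a\in B$. Let $\omega_\ell$ be the maximum of $\|U_i-U_k\|_q$ over $i,k$ belonging to a common cell of level $\ell$. Put
\[
V=\sigma^2\sum_{\ell=0}^J\frac{4^\ell}{N_\ell},\qquad \Omega=\sum_{\ell=1}^J2^{J-\ell}\omega_\ell^2.
\]
For $u\ge0$, let $p_\ell(x)=\sum_{k=0}^{2^\ell}(\ii2^\ell ux)^k/k!$. By the binomial theorem,
\[
p_\ell(x)=p_{\ell-1}(x)^2+\sum_{2^{\ell-1}<k\le2^\ell}\gamma_{\ell,k}x^k,\qquad|\gamma_{\ell,k}|\le\frac{(2^\ell u)^k}{k!}.
\]
Define $Y_{\{a\}}=\Id+\ii uS_a$. For a cell $B$ of level $\ell\ge1$, composed of the cells $B_1,\ldots,B_{r_\ell}$ of level $\ell-1$, define
\begin{equation}\label{rec}
Y_B=\Sym_2(Y_{B_1},\ldots,Y_{B_{r_\ell}})+\sum_{2^{\ell-1}<k\le2^\ell}\gamma_{\ell,k}\Sym_k(S_a\colon a\in B).
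\end{equation}
This makes sense because $N_\ell\ge2^\ell$. Write $Y(u)$ for the operator attached to the single cell of level $J$.

\begin{lemma}\label{key}
There are absolute constants $\eta_0,C_0>0$ with the following property. Suppose that $0<u_0\le\eta\le\eta_0$, $u_0^2V\le\eta^2$ and $\Omega\le\eta^2$. Then, for $u\in[0,u_0]$ and every time index $i$ belonging to the top cell,
\[
\E\|Y(u)-\exp(\ii2^Juc_i)\|_q\le C_0\eta.
\]
Moreover, $\E\|Y_B\|_\infty\le3$ for all cells $B$.
\end{lemma}

\begin{proof}
Throughout, $\eta_0$ is taken sufficiently small. The inequalities $k!\ge(k/e)^k$ and $k^2\le4^k$ give
\begin{equation}\label{tail}
\sum_{k>2^{\ell-1}}k^23^k\frac{(2^\ell u)^k}{k!}\le\sum_{k\ge\ell+1}(24eu_0)^k\le\chi_\ell:=2(66u_0)^{\ell+1}.
\end{equation}
Thus $\|p_\ell(c_i)-\exp(\ii2^\ell uc_i)\|_2\le\chi_\ell$ and $\|p_\ell(c_i)\|_\infty\le1+\chi_\ell\le2$. Since $p_\ell(c_i)=U_ip_\ell(c)U_i^*$,
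\begin{equation}\label{osc}
\|p_\ell(c_i)-p_\ell(c_k)\|_q\le4\|U_i-U_k\|_q,\qquad\|c_i-c_k\|_q\le2\|U_i-U_k\|_q.
\end{equation}
It is crucial that the first bound does not grow with $\ell$.

\emph{Bias.} Let $\beta_\ell$ be the maximum, over cells $B$ of level $\ell$, of $\|\E Y_B-\ave_ip_\ell(c_i)\|_q$, where $i$ runs over the time indices of $B$. Then $\beta_0=0$ and $\|\E Y_B\|_\infty\le\kappa_\ell:=1+\chi_\ell+\beta_\ell$. By independence, $\E Y_B$ is obtained from \eqref{rec} by replacing all arguments by their means. Replacing further each $\E Y_{B_a}$ by the average of $p_{\ell-1}(c_i)$ over $B_a$ costs at most $2\kappa_{\ell-1}\beta_{\ell-1}$. By Lemma \ref{cancel} and \eqref{osc}, the first term of \eqref{rec} is then within $32\omega_\ell^2$ of $\ave_ip_{\ell-1}(c_i)^2$. Likewise, the second term is within $4\chi_\ell\omega_\ell^2\le\omega_\ell^2$ of $\sum_k\gamma_{\ell,k}\ave_ic_i^k$. Therefore
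\[
\beta_\ell\le2\kappa_{\ell-1}\beta_{\ell-1}+33\omega_\ell^2.
\]
If $\prod_{j<\ell}\kappa_j\le2$, iterating yields $\beta_j\le66\cdot2^{j-J}\Omega$ for $j\le\ell$. Then $\prod_{j\le\ell}\kappa_j\le\exp(\sum_j\chi_j+132\Omega)\le2$. By induction, $\prod_{j\le J}\kappa_j\le2$ and $\beta_J\le66\eta^2$.

\emph{Variance.} Let $v_\ell$ be the maximum of $\sd(Y_B)$ at level $\ell$. Lemma \ref{var}, \eqref{tail} and $r_\ell\le8$ give
\[
v_\ell\le\frac{2\kappa_{\ell-1}}{\sqrt{r_\ell}}\,v_{\ell-1}(1+v_{\ell-1}^2)+\sigma\chi_\ell.
\]
Put $\bar v_\ell=2^\ell u_0\sigma N_\ell^{-1/2}$ and $y_\ell=v_\ell/\bar v_\ell$. Then $y_0\le1$, $\sum_\ell\bar v_\ell^2\le\eta^2$ and $\bar v_\ell\ge u_0\sigma2^{-\ell/2}$. Consequently,
\[
y_\ell\le\kappa_{\ell-1}(1+y_{\ell-1}^2\bar v_{\ell-1}^2)y_{\ell-1}+132(66\sqrt2\,u_0)^\ell.
\]
The last terms sum to at most one over $\ell\ge1$. If $y_j\le8$ for all $j<\ell$, it follows that $y_\ell\le4\exp(64\eta^2)\le8$. Hence $v_\ell\le8\eta$ for all $\ell$, and $\E\|Y_B\|_\infty\le\kappa_\ell+v_\ell\le3$.

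The expectation in the lemma is at most $v_J+\beta_J+\chi_J+2\omega_J$. Since $\omega_J^2\le\Omega$, the proof is complete.
\end{proof}

The next lemma turns constant accuracy at frequencies up to $T$ into accuracy $1/T$ for all eigenvalues. Its last step is the argument of Bhatia et al.\ (1991).

\begin{lemma}\label{phase}
Let $A,A'$ be nonnegative trace class operators, and let $f(t)=\|e^{\ii tA}-e^{\ii tA'}\|_q$. If $f\le1/8$ on a set $F\subset[0,T]$ of measure exceeding $3T/4$, then $\|\lambda(A)-\lambda(A')\|_q\le1/T$.
\end{lemma}

\begin{proof}
The function $f$ is even and subadditive. For $t\in[0,T/2]$, the sets $F$ and $F+t$ lie in $[0,3T/2]$ and must intersect. So $f\le1/4$ on $[0,T/2]$, and $f\le1/2$ on $[0,T]$. Let $G=T^{-1}\int_0^Te^{\ii tA}e^{-\ii tA'}dt$. Then
\[
\|G-\Id\|_\infty\le\frac12,\qquad AG-GA'=\frac{e^{\ii TA}e^{-\ii TA'}-\Id}{\ii T}.
\]
Write $G=PW$, with $W$ unitary and $P\ge\Id/2$. Put $A''=WA'W^*$ and $R=(AG-GA')W^*=AP-PA''$, so that $\|R\|_q\le1/(2T)$. Since $R+R^*=(A-A'')P+P(A-A'')$,
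\[
A-A''=\int_0^\infty e^{-tP}(R+R^*)e^{-tP}dt.
\]
Hence $\|A-A''\|_q\le1/T$. The inequalities of Weyl ($q=\infty$) and Hoffman--Wielandt ($q=2$) state that $\|\lambda(A)-\lambda(A'')\|_q\le\|A-A''\|_q$, and $\lambda(A'')=\lambda(A')$.
\end{proof}

Fix from now on $\eta\le\eta_0$ with $C_0\eta\le2^{-12}$. Fix also a sequence of nonnegative finite-rank operators that is $\|\cdot\|_2$-dense among all covariance operators. Given $Y(\cdot)$ and $u_0$, let $\hat c$ be the first member of this sequence for which
\[
\|Y(u)-\exp(\ii2^Ju\hat c)\|_q\le1/16
\]
on a subset of $[0,u_0]$ of measure exceeding $7u_0/8$. Set $\hat c=0$ if there is none. With $i$ the first time index of the top cell, let
\[
\mathcal L=\frac1{u_0}\int_0^{u_0}\min\big\{1,\|Y(u)-\exp(\ii2^Juc_i)\|_q\big\}du.
\]

\begin{lemma}\label{local}
If $\mathcal L<2^{-8}$, then $\|\lambda(\hat c)-\Lambda\|_q\le1/(2^Ju_0)$. Under the conditions of Lemma \ref{key}, $P(\mathcal L\ge2^{-9})\le1/8$.
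\end{lemma}

\begin{proof}
If $\mathcal L<2^{-8}$, the integrand exceeds $1/32$ only on a set of measure less than $u_0/8$. As $\|e^{\ii tA}-e^{\ii tc_i}\|_2\le t\|A-c_i\|_2$, some member of the dense sequence qualifies. The selected one satisfies $\|\exp(\ii2^Ju\hat c)-\exp(\ii2^Juc_i)\|_q\le1/8$ on a set of measure exceeding $3u_0/4$. Lemma \ref{phase} now applies with $T=2^Ju_0$. The second claim is Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(a)]
Take $I_a=\{2a-1,2a\}$ and $S_a=\frac12(X_{2a}-X_{2a-1})\otimes(X_{2a}-X_{2a-1})$. Then \eqref{input} holds with $\sigma=2$. For $J\ge1$, let
\[
N_\ell=4^\ell w_\ell,\qquad w_\ell=2^{\lfloor2\log_2(1+d_\ell/3)\rfloor},\qquad d_\ell=\min\{\ell,J-\ell\}.
\]
Then $w_0=w_J=1$, $w_\ell/w_{\ell-1}\in\{1/2,1,2\}$ and $\sum_\ell w_\ell^{-1}\le36\sum_{k\ge3}k^{-2}<15$. Thus $V\le60$, and $u_0=\eta/8$ meets the conditions of Lemma \ref{key}. Put $\Delta_J=1/(2^Ju_0)$.

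\emph{Definition of the estimator.} For each $J\ge1$ with $M_J=\lfloor n/(2\cdot4^J)\rfloor\ge1$, cut the sample into $M_J$ consecutive \emph{stretches} of $2\cdot4^J$ curves, and compute $\lambda(\hat c)$ on each. Let $\tilde\Lambda_J$ be the first of these estimates that is within $2\Delta_J$ of more than half of them, or zero if there is none. Let $\hat J$ be the largest $J$ such that
\[
\|\tilde\Lambda_j-\tilde\Lambda_{j-1}\|_q\le9\Delta_j\qquad\text{for all }2\le j\le J.
\]
Put $\hat\Lambda=\tilde\Lambda_{\hat J}$, replaced by zero if its norm exceeds $2$ or if $n<8$. As $\|\Lambda\|_q\le1$, the replacement does not increase the error, which is thus at most $3$.

\emph{Error probabilities.} Let $E_J$ be the event that more than half of the $M_J$ estimates are within $\Delta_J$ of $\Lambda$. On $E_J$, $\|\tilde\Lambda_J-\Lambda\|_q\le3\Delta_J$. On $E_1\cap\cdots\cap E_J$, therefore, $\hat J\ge J$ and
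\[
\|\hat\Lambda-\Lambda\|_q\le3\Delta_J+9\sum_{j>J}\Delta_j=12\Delta_J.
\]
Call $J$ \emph{admissible} if $M_J\ge8(s+1)$ and $\Omega\le\eta^2$ on every stretch without a jump. At most $s$ stretches contain a jump. For admissible $J$, the event $E_J$ can thus fail only if at least $3M_J/8$ of the other stretches have $\mathcal L\ge2^{-9}$. By Lemma \ref{local} and Hoeffding's inequality, this has probability at most $e^{-M_J/8}$. Since $M_{j-1}\ge4M_j$,
\begin{equation}\label{dev}
P(\|\hat\Lambda-\Lambda\|_q>12\Delta_J)\le Ce^{-M_J/8}\qquad\text{if $1,\ldots,J$ are admissible.}
\end{equation}
Let $J^*\ge0$ be the largest such $J$. Using $3\le12\Delta_0$ and $\Delta_{J-1}^2\le CM_J/n$,
\[
\E\|\hat\Lambda-\Lambda\|_q^2\le C\Delta_{J^*}^2+C\sum_{J=1}^{J^*}\Delta_{J-1}^2e^{-M_J/8}\le C(4^{-J^*}+n^{-1}).
\]

\emph{The size of $J^*$.} On a stretch without a jump, $\omega_\ell\le L(2N_\ell/n)^\alpha$. Hence
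\begin{equation}\label{Omega}
\Omega\le CL^2n^{-2\alpha}2^J\sum_{\ell=1}^J2^{(4\alpha-1)\ell}(1+d_\ell)^{4\alpha}\le CL^2\begin{cases}(4^J/n)^{2\alpha},&\alpha>1/4,\\2^JJ^2n^{-1/2},&\alpha=1/4,\\2^Jn^{-2\alpha},&\alpha<1/4,\end{cases}
\end{equation}
where $d_\ell\le J-\ell$ is used in the first case and $d_\ell\le\ell$ in the last. The index $J=J^*+1$ is not admissible. Either $M_J<8(s+1)$, and then $2^{-J^*}\le C\sqrt{(s+1)/n}$. Or else $J\le\log n$ and the right side of \eqref{Omega} exceeds $\eta^2$. In that case $2^{-J^*}$ is bounded by the second term in the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(b)]
Let $m=2^e$ with $e$ an integer and $\log^3n\le m<2\log^3n$. Cut the sample into pieces of length $3m$, and let $I_a$ consist of the first $2m$ indices of piece $a$. Put
\[
S_a=\tfrac12\ave_i(X_{i+m}-X_i)\otimes(X_{i+m}-X_i),
\]
where $i$ runs over the first $m$ indices of the piece. A prime marks quantities computed from the $\varepsilon_{i,m}$ instead of the $X_i$. The $S_a'$ are independent, and $\E S_a'=\ave_{i\in I_a}c_i$.

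Two summands of $S_a$ at lag $0<h<m$ involve four indices that are at least $g=\min\{h,m-h\}$ apart. They become independent when the errors are replaced by the $\varepsilon_{i,g}$, so their covariance is $O(e^{-g/K})$. Also, $\E\|S_a-S_a'\|_2^2=O(e^{-2m/K})$. Hence the $S'_a$ satisfy \eqref{input} with $\sigma^2=K_1/m\le1$ for large $n$, where $K_1$ depends only on $K$.

For $J\ge1$, run the recursion to depth $e+J$, with $N_\ell=2^\ell$ for $\ell\le e$ and $N_{e+\ell}=m4^\ell w_\ell$ for $0\le\ell\le J$. Then $V\le16K_1$, and one may take $u_0=\eta/(1+4\sqrt{K_1})$. A stretch now has $3m^24^J$ curves, $M_J$ is the number of stretches, and $\Delta_J=1/(m2^Ju_0)$. Define $\hat\Lambda$ as before. On a stretch without a jump, the first $e$ levels and the calculation in \eqref{Omega} give
\[
\Omega\le CL^2\big\{m2^J(m^2/n)^{2\alpha}+(m^24^J/n)^{2\alpha}\big\}.
\]
As $\alpha>1/4$, all $J$ with $m2^J\le\gamma\sqrt n$ are admissible if $\gamma$ is small and $n$ is large.

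It remains to compare $Y$ with $Y'$. Fix an admissible $J$, a stretch without a jump, and $u\le u_0$. Let $\zeta=\max_a\|S_a-S_a'\|_2$. If $\zeta\le1$, the second term of \eqref{rec} differs from its primed version by at most $\zeta G_B$ in $\|\cdot\|_2$, where
\[
G_B=\sum_kk|\gamma_{\ell,k}|\Sym_k(1+\|S_a'\|_2\colon a\in B).
\]
By independence and \eqref{tail}, $\E G_B\le1$. By Lemma \ref{key}, $\E\|Y_B'\|_\infty\le3$. There are at most $n$ cells. So, outside an event of probability $O(n^{-2})$, one has $\zeta\le e^{-m/(2K)}$, $G_B\le n^3$ and $\|Y_B'\|_\infty\le n^3$ for all $B$. The largest distance $D_\ell$ between $Y_B$ and $Y_B'$ at level $\ell$, in $\|\cdot\|_2$, then satisfies
\[
D_0\le\zeta,\qquad D_\ell\le(2n^3+D_{\ell-1})D_{\ell-1}+n^3\zeta.
\]
The depth is at most $\log_2n$ and $m\ge\log^3n$, so induction gives $D_\ell\le(4n^3)^\ell\zeta=O(n^{-2})$. Therefore $\E|\mathcal L-\mathcal L'|=O(n^{-2})$.

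There are at most $n$ stretches over all $J$. With probability $1-O(n^{-1})$, all those just considered have $|\mathcal L-\mathcal L'|\le2^{-9}$, so that $\mathcal L'<2^{-9}$ implies $\mathcal L<2^{-8}$. The $\mathcal L'$ of different stretches are independent. Thus \eqref{dev} holds with an additional term $O(n^{-1})$. For the largest $J$ with $m2^J\le\gamma\sqrt n$, it reads
\[
P\Big(\|\hat\Lambda-\Lambda\|_q>\frac{24}{u_0\gamma\sqrt n}\Big)\le C\exp\big(-\lfloor1/(3\gamma^2)\rfloor/8\big)+O(n^{-1}).
\]
Since $\gamma$ can be taken arbitrarily small, the assertion follows.
\end{proof}

\section{Proof of Theorems \ref{thm-oracle} and \ref{thm-pivot}}\label{B}

Write $|x_1\wedge\cdots\wedge x_k|^2=\det(\langle x_a,x_{a'}\rangle)$, which is at most $\prod_a\|x_a\|^2$ by Hadamard's inequality. Let $P_k$ be the projection onto antisymmetric $k$-tensors. For self-adjoint trace class operators, define the symmetric multilinear form $F_k(A_1,\ldots,A_k)=\mathrm{tr}\,[P_k(A_1\otimes\cdots\otimes A_k)]$. It satisfies
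\[
F_k(x_1\otimes x_1,\ldots,x_k\otimes x_k)=\frac{|x_1\wedge\cdots\wedge x_k|^2}{k!},\qquad |F_k(A_1,\ldots,A_k)|\le\frac{\prod_a\|A_a\|_1}{k!},
\]
the second relation following from the first by spectral decomposition. Also $F_k(c,\ldots,c)=e_k(c)$. For $c$ with a complete eigenbasis $(\varphi_l)$, put
\begin{align*}
D(z;c)&=\sum_k(-z)^ke_k(c)=\prod_l(1-z\lambda_l(c)),\\
\dot D(z;c)[A]&=\sum_k(-z)^kkF_k(A,c,\ldots,c)=-z\sum_l\langle A\varphi_l,\varphi_l\rangle\prod_{l'\ne l}(1-z\lambda_{l'}(c)).
\end{align*}
By the Cauchy--Binet formula (Pronzato et al., 2017, Theorem 3.2), the coefficient $\hat e_k$ of $(-z)^k$ in $\hat D_G$ is the average, over all $(k+1)$-subsets of $G$, of the kernel
\begin{equation}\label{kernel}
h_k(x_0,\ldots,x_k)=\frac{|(x_1-x_0)\wedge\cdots\wedge(x_k-x_0)|^2}{(k+1)!}=\frac1{(k+1)!}\bigg|\sum_{l=0}^k(-1)^l\bigwedge_{a\ne l}x_a\bigg|^2.
\end{equation}
The kernel is translation invariant, so it may be assumed that $\mu=0$. Let $Q_i=\varepsilon_i\otimes\varepsilon_i$.

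\begin{lemma}\label{group}
Let $R>0$, and let the errors in the group $G$ be independent. Then $\E\sup_{|z|\le R}|\hat D_G(z)|^2\le C$. If also $\|c_i-c_k\|_1\le\omega$ for $i,k\in G$, then for $|z|\le R$,
\[
\hat D_G(z)=\ave_{i\in G}\big\{D(z;c_i)+\dot D(z;c_i)[Q_i-c_i]\big\}+\beta_G(z)+\varrho_G(z).
\]
Here $\beta_G$ is deterministic with $|\beta_G|\le C(\omega^2+e^{-r})$, and $\varrho_G$ is centered with $\E|\varrho_G|^2\le C(\omega^2/r+1/r^2)$. The constant $C$ depends only on $R$.
\end{lemma}

\begin{proof}
By \eqref{kernel} and independence, $h_k$ has $L^2$-norm at most $(k+1)^2/(k+1)!$. This gives the first claim.

Expand the square in \eqref{kernel}. The diagonal terms give $\ave_lF_k(Q_a\colon a\ne l)$. Each cross term is linear in two of the errors, so its conditional expectation given any single error vanishes. Thus $\hat e_k$ has the same mean and the same first-order projections as the average of $F_k(Q_{i_1},\ldots,Q_{i_k})$ over distinct indices in $G$.

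By Lemma \ref{cancel}, this mean is within $k^2\omega^2/k!$ of $\ave_ie_k(c_i)$. The projections sum to
\[
k\ave_{i\in G}\ \ave_{i_2,\ldots,i_k}F_k(Q_i-c_i,c_{i_2},\ldots,c_{i_k}),
\]
where $i_2,\ldots,i_k$ are distinct and different from $i$. Replacing each $c_{i_a}$ by $c_i$ changes this by an average of independent centered terms, of $L^2$-norm at most $2k^2\omega/(k!\sqrt r)$.

The rest of $\hat e_k$ is the average of the kernels with their means and first-order projections removed. Two of these are uncorrelated unless their subsets share at least two indices, which happens for a fraction at most $(k+1)^4/r^2$ of all pairs. The rest therefore has $L^2$-norm at most $(k+1)^4/\{r(k+1)!\}$. Multiply these bounds by $R^k$ and sum over $k<r$. The terms of $D$ and $\dot D$ with $k\ge r$ are $O(e^{-r})$ in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-oracle}]
\emph{Reduction to $m$-dependence.} Let $\zeta=\max_i\|\varepsilon_i-\varepsilon_{i,m}\|$. By \eqref{tuning}, $\zeta=O_P(n^{-p})$ for every $p$. If $\zeta\le1$, then \eqref{kernel} shows that passing to the $\varepsilon_{i,m}$ changes $h_k$ by at most
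\[
\zeta\,\frac{2k(k+1)}{(k+1)!}\sum_{l=0}^k\prod_{a\ne l}(1+\|\varepsilon_{a,m}\|)^2.
\]
Within a group the $\varepsilon_{a,m}$ are independent, so each product has mean at most $4^k$. Hence all $\hat D_G$ change by $O_P(n\zeta)$, uniformly in $G$ and on bounded sets of $z$. The same is true of the squared scores in \eqref{oracle}. It may thus be assumed that the errors within each group are independent, and that the even-numbered blocks are independent, as are the odd-numbered ones.

Doob's inequality, applied to even and odd blocks separately, then gives the following. If $T_B$ are centered functions of the blocks with $L^2$-norm at most $v$, then
\begin{equation}\label{doob}
\Big(\E\max_I\Big|\ave_{B\subset I}T_B\Big|^2\Big)^{1/2}\le Cv\sqrt{b/n}.
\end{equation}
At most $s$ blocks contain a jump. By Lemma \ref{group}, they contribute $O(b/n)=o(n^{-1/2})$ in $L^2$ to each average over $I$ below. On the other blocks, Lemma \ref{group} applies with $\omega=L(b/n)^\alpha$. By \eqref{tuning} and $\alpha>1/4$,
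\begin{equation}\label{small}
\omega^2+e^{-r}=o(n^{-1/2}),\qquad b(\omega^2/r+1/r^2)=m\omega^2+m/r\to0.
\end{equation}

\emph{Location of the zeros.} The average of $\dot D(z;c_i)[Q_i-c_i]$ over a group, and hence over a block, has $L^2$-norm $O(r^{-1/2})$. Also, $D(z;c_i)=D(z)+O(n^{-1/2})$. By \eqref{doob} and \eqref{small}, $\max_I|\hat D_I(z)-D(z)|$ has $L^2$-norm $O(\sqrt{m/n})$, uniformly for bounded $z$. By Cauchy's formula, the same rate holds for the supremum over any disc, and for derivatives.

Let $z_j=1/\lambda_j$ and $\pi_j=\prod_{l\ne j}(1-z_j\lambda_l)$, so that $D'(z_j)=-\lambda_j\pi_j\ne0$. Take a centered disc that contains $z_1,\ldots,z_d$ in its interior and no other zero of $D$. By Rouch\'e's theorem, with probability tending to one, each $\hat D_I$ has exactly $d$ zeros in the disc, one near each $z_j$. They are real because $\hat D_I$ has real coefficients. Taylor's formula gives, uniformly in $I$,
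\begin{equation}\label{root}
\hat\lambda_j(I)-\lambda_j=-\frac{\lambda_j}{\pi_j}\hat D_I(z_j)+O_P(m/n).
\end{equation}

\emph{Evaluation at $z_j$.} Put $\xi_{i,j}=\langle\varepsilon_i,\varphi_j^{(i)}\rangle^2$ and $\pi_{i,j}=\prod_{l\ne j}(1-z_j\lambda_l(c_i))=\pi_j+O(n^{-1/2})$. The term $D(z_j;c_i)$ and the $j$th term of $\dot D(z_j;c_i)[Q_i-c_i]$ add up to $\pi_{i,j}(1-z_j\xi_{i,j})$. All other terms of $\dot D$ are centered and contain the factor $1-z_j\lambda_j(c_i)=O(n^{-1/2})$. Their sum is $O(n^{-1/2})(1+\|\varepsilon_i\|^2)$. Replacing $\pi_{i,j}$ by $\pi_j$ causes an error with mean $O(1/n)$ and $L^2$-norm $O(n^{-1/2})$. Together with \eqref{small}, this shows that, uniformly over blocks without a jump,
\begin{equation}\label{block}
\hat D_B(z_j)=-\frac{\pi_j}{\lambda_j}\Big(\ave_{i\in B}\xi_{i,j}-\lambda_j\Big)+\beta_B+\varrho_B,
\end{equation}
where $\beta_B=o(n^{-1/2})$ is deterministic, $\E\varrho_B=0$ and $b\,\E\varrho_B^2=o(1)$. Average over $B\subset I$, apply \eqref{doob} to $\varrho_B$, and insert the result into \eqref{root}.
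\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-pivot}]
The sequence $(\Theta_i)$ is a centered Bernoulli shift whose $m$-dependent approximations have summable $L^2$-errors. By Theorem A.1 of Aue et al.\ (2009), such a sequence has absolutely summable autocovariances, and its normalized partial sum process converges weakly to a Brownian motion with covariance $\Sigma$.

Consider first $\hat\Sigma$, which uses only pre-break curves. Pass to the $m$-dependent approximations as in the previous proof, and let $\bar\Theta_B=\ave_{i\in B}\Theta_i$. One has $\hat z_j-z_j=O_P(\sqrt{m/n})$ and $\hat z_j^2\hat D'_{I_0}(\hat z_j)\stackrel{P}{\to}-\pi_j/\lambda_j$. By Lemma \ref{group} and Cauchy's formula,
\[
b\ave_{B\subset I_0}|\hat D_B(\hat z_j)-\hat D_B(z_j)|^2=O_P(bm/n)=o_P(1).
\]
Blocks with a jump contribute $O_P(b^2/n)$ to $\hat\Sigma$. Since $b\,\E|\bar\Theta_B|^2=O(1)$, \eqref{block} and the Cauchy--Schwarz inequality yield
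\[
\hat\Sigma=b\ave_{B\subset I_0}\bar\Theta_B\bar\Theta_B^\top+o_P(1).
\]
The vectors $\sqrt b\,\bar\Theta_B$ are $1$-dependent and identically distributed. They converge to $N(0,\Sigma)$ in distribution and in second moments, so their squared norms are uniformly integrable. The weak law of large numbers gives $\hat\Sigma\stackrel{P}{\to}\Sigma$.

Part (a) is the case $A=0$ of (b). In (b), Assumptions \ref{dep} and \ref{simple} hold after rescaling, with $k^*$ counted as a jump. For large $n$, the squared score $\xi_{i,j}$ equals $\lambda_j+\Theta_{i,j}$ for $i\le k^*$, and $(1+a_j/\sqrt n)^2(\lambda_j+\Theta_{i,j})$ for $i>k^*$. Theorem \ref{thm-oracle}, the invariance principle and $b/n\to0$ show that $\kappa_{\lceil Mx\rceil}$ converges weakly on $[\delta,1-\delta]$ to
\[
\Sigma^{1/2}\mathbf B(x)-\min\{x,\tau\}(1-\max\{x,\tau\})h.
\]
The continuous mapping theorem completes the argument.

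For (c), let the $k$th block contain $k^*$. Apply Theorem \ref{thm-oracle} separately to the curves before and after this block. Then $n^{-1/2}\kappa_k$ converges in probability to $\tau(1-\tau)$ times the difference of the two eigenvalue vectors, which is nonzero.
\end{proof}

\section{Proof of Theorem \ref{thm-lower}}\label{C}

Let $v_1,v_2$ be orthonormal, and let $R_\theta$ rotate their span by the angle $\theta$ and fix its orthogonal complement. For $0<g\le1/8$, put
\[
c=(1/8+g)\,v_1\otimes v_1+(1/8)\,v_2\otimes v_2,\qquad\theta=\min\{L,1\}n^{-\alpha}/4.
\]
Let $P_\pm=N(0,R_{\pm\theta}cR_{\pm\theta}^*)$ and $\bar P=(P_++P_-)/2$. These laws have fourth moments at most $3(3/8)^2<1$. The covariance operator $\bar c$ of $\bar P$ has eigenfunctions $v_1,v_2$ and ordered eigenvalues
\[
1/8+g-g\sin^2\theta,\qquad 1/8+g\sin^2\theta.
\]
Every sequence $(U_i)$ with values in $\{\Id,R_\theta,R_{-\theta}\}$ satisfies Assumption \ref{drift}(b) with $s=0$, since $\|U_i-U_k\|_q\le2\sqrt2\,\theta\le Ln^{-\alpha}$.

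\begin{proof}[Proof of (a)]
Let $g=1/8$. For a sign vector $e$, let $\mathbb P_e$ be the law of independent curves with $X_i\sim\bar P$ for $i\le k^*$ and $X_i\sim P_{e_i}$ for $i>k^*$. Then $\mathbb P_e\in\mathcal P_A(g\sin^2\theta)$. The average of $\mathbb P_e$ over $e$ is exactly $\bar P^{\otimes n}\in\mathcal P_0$. Hence every test has risk at least one at the separation $g\sin^2\theta\ge\kappa n^{-2\alpha}$.

Next take Gaussian curves along $v_1$, whose variance is either $1/4$ throughout or changes to $1/4+1/(8\sqrt n)$ after $k^*$. The Kullback--Leibler divergence is at most $1/16$, so Pinsker's inequality gives risk at least $1/2$.

With $k^*$ replaced by $0$, all these laws belong to $\mathcal P_0$. Le Cam's two-point argument then gives the bound for estimation.
\end{proof}

\begin{proof}[Proof of (b)]
Let $g=n^{\alpha-1/4}/8$. Use $P_0=N(0,\bar c)$ in place of $\bar P$, both under the null hypothesis and before the break. The separation is $g\sin^2\theta\ge\kappa n^{-\alpha-1/4}$. In the coordinates $v_1,v_2$, the laws $P_\pm$ have the same marginals as $P_0$, and correlations $\pm\varrho$ with $|\varrho|\le8g\theta\le n^{-1/4}/4$. Mehler's formula gives
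\[
\int\Big(\frac{d\bar P}{dP_0}\Big)^2dP_0=\frac12\Big(\frac1{1-\varrho^2}+\frac1{1+\varrho^2}\Big)=\frac1{1-\varrho^4}.
\]
The $\chi^2$-divergence between the averaged alternative and $P_0^{\otimes n}$ is thus at most $(1-\varrho^4)^{-n}-1\le e^{1/128}-1$. Their total variation distance is therefore below $1/2$.
\end{proof}

\begin{proof}[Proof of (c)]
Take $g=1/8$, $k^*=0$ and the smaller angle $\theta=\min\{L,1\}n^{-1/4}/4$. Then $\bar P^{\otimes n}$ and all $\mathbb P_e$ satisfy Assumption \ref{simple} with $\Lambda=\lambda(c)$. Suppose that $\hat\lambda_1$ satisfies \eqref{oracle} for all such arrays, and let $T=\hat\lambda_1-\ave_i\langle X_i,v_1\rangle^2$. Under $\bar P^{\otimes n}$, $T=o_P(n^{-1/2})$.

Under $\mathbb P_e$, the variables $\langle X_i,R_{e_i\theta}v_1\rangle^2-\langle X_i,v_1\rangle^2$ are independent, with mean $g\sin^2\theta$ and variance $O(\theta^2)$. Hence $T=g\sin^2\theta+o_P(n^{-1/2})$. This holds along every sequence of sign vectors, and so uniformly in $e$. Averaging over $e$ shows that it also holds under $\bar P^{\otimes n}$. This is a contradiction, because $g\sin^2\theta$ is of exact order $n^{-1/2}$.
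\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

A\"it-Sahalia, Y. and Xiu, D. (2019). Principal component analysis of high-frequency data. \emph{Journal of the American Statistical Association} 114, 287--303.

Aue, A., H\"ormann, S., Horv\'ath, L. and Reimherr, M. (2009). Break detection in the covariance structure of multivariate time series models. \emph{The Annals of Statistics} 37, 4046--4087.

Aue, A., Rice, G. and S\"onmez, O. (2018). Structural break analysis for spectrum and trace of covariance operators. arXiv:1804.03255.

Bhatia, R., Davis, C. and Kittaneh, F. (1991). Some inequalities for commutators and an application to spectral variation. \emph{Aequationes Mathematicae} 41, 70--78.

Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.

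Dette, H. and Kutta, T. (2021). Detecting structural breaks in eigensystems of functional time series. \emph{Electronic Journal of Statistics} 15; arXiv:1911.07580.

D\"ornemann, N. and Paul, D. (2024). Detecting spectral breaks in spiked covariance models. arXiv:2404.19176.

Fan, J., Li, Y., Xia, N. and Zheng, X. (2024). Tests for principal eigenvalues and eigenvectors. arXiv:2405.06939.

H\"ormann, S. and Kokoszka, P. (2010). Weakly dependent functional data. \emph{The Annals of Statistics} 38, 1845--1884.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. \emph{Journal of Machine Learning Research} 17.

Kitaev, A.Yu. (1995). Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{The Annals of Statistics} 45, 2218--2247.

Lepski, O.V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.

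Mies, F. (2023). Functional estimation and change detection for nonstationary time series. \emph{Journal of the American Statistical Association} 118; arXiv:2212.00447.

Pronzato, L., Wynn, H.P. and Zhigljavsky, A.A. (2017). Extended generalised variances, with applications. \emph{Bernoulli} 23; arXiv:1411.6428.

van Delft, A. and Dette, H. (2022). A general framework to quantify deviations from structural assumptions in the analysis of nonstationary function-valued processes. arXiv:2208.10158.

Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{The Annals of Statistics} 36, 646--664.

\endgroup
\end{document}
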